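\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\PAL}{\mathsf{PAL}}
\newcommand{\EL}{\mathsf{EL}}
\newcommand{\GP}{G_{\mathsf{PAL}}}
\newcommand{\Imp}{\Rightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wt}[1]{\|#1\|}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{The Cost of Reduction Rules for Public Announcement Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The labelled sequent calculus of Wu, van Ditmarsch and Chen handles public announcements by reduction rules, which encode a translation into epistemic logic. We determine how far this method can be improved. Over $\mathsf{S5}$, with formulas measured as trees, the worst-case size needed to eliminate $k$ announcements from a formula of size $n>k$ lies between $\bigl(\frac{n}{40(k+1)}\bigr)^{k+1}$ and $\bigl(\frac{2n}{k+1}\bigr)^{k+1}$, and the usual translation meets the upper bound. The lower bound holds for one agent with infinitely many variables available, and for two agents with one variable. In both settings announcements give exponential succinctness, which over $\mathsf{S5}$ was known for four or more agents. For two agents, the lower bound extends to tree-like derivations of identity sequents from atomic initial sequents, even after adding cut and every locally sound rule that acts on one formula at its own label.
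\end{abstract}

\section{Introduction}

Public announcement logic ($\PAL$), due to Plaza \cite{Plaza}, adds operators $[\varphi]$ to epistemic logic ($\EL$), the modal logic $\mathsf{S5}$ for a finite set of agents. The new operators add no expressive power: the reduction axioms yield a translation $t$ that removes them \cite{DEL}.

Wu, van Ditmarsch and Chen \cite{WDC} turn these axioms into sequent rules. They obtain a labelled calculus $\GP$, and they establish its structural rules, cut among them, by passing through $t$ to a calculus for $\EL$. They observe that this passage does not increase the height of derivations, despite the succinctness of $\PAL$. It can increase the size of formulas, however, since the reduction axioms copy the announced formula many times. One may therefore ask whether better reduction axioms, or an altogether different translation, would be cheaper.

Earlier work answers this in part. Lutz \cite{Lutz} proved that $\PAL$ is exponentially more succinct than $\EL$ on arbitrary Kripke models. French, van der Hoek, Iliev and Kooi \cite{FHIK11,FHIK13} proved it on $\mathsf{S5}$ models with at least four agents. To our knowledge, the cases of one, two and three agents have remained open, and so has the cost of a given number of announcements.

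In this paper we settle these cases, and we find the cost of $k$ announcements up to a factor $80^{k+1}$. Formulas are measured as trees, with each variable counted as one symbol. For $k<n$, a formula of size at most $n$ with at most $k$ announcements is mapped by $t$ to a formula of size at most $(2n/(k+1))^{k+1}$. For some such formula, every equivalent $\EL$-formula has size at least
\[
\Bigl(\frac{n}{40(k+1)}\Bigr)^{k+1}.
\]
The lower bound needs either one agent and an infinite supply of variables, or two agents and one variable. It fails in all remaining cases. Thus the cost is $\Theta(n^{k+1})$ for fixed $k$, and $2^{\Theta(n)}$ when $k$ is unrestricted.

For two agents we prove more. The same bound holds for the number of modal inferences in tree-like derivations of $x:\varphi\Imp x:\varphi$ from atomic initial sequents. It persists when $\GP$ is extended by cut and by all locally sound rules that replace one formula by others at the same label. On identity sequents, the rules of \cite{WDC} are therefore optimal in the worst case among all such rules, up to a factor $2^{O(k+1)}$.

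Section 2 fixes the notation, and Section 3 gives the upper bounds. Sections 4 and 5 prove the lower bounds for one agent and for two agents. Section 6 combines these results. Section 7 relates them to earlier work and lists some open questions.

\section{Preliminaries}

\subsection{$\EL$ and $\PAL$}

Let $\mathsf{Prop}$ be a nonempty set of variables and $\mathsf{Ag}$ a finite set of agents. The $\PAL$-formulas are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\to\varphi\mid K_a\varphi\mid[\varphi]\varphi ,
\]
where $p\in\mathsf{Prop}$ and $a\in\mathsf{Ag}$. The \emph{$\EL$-formulas} are those without announcements. The formula $\varphi\leftrightarrow\psi$ abbreviates the conjunction of two implications.

A \emph{model} $\M$ consists of a set of states, an equivalence relation $\sim_a$ for each agent, and a valuation. The formula $K_a\varphi$ holds at $w$ if $\varphi$ holds throughout the $\sim_a$-class of $w$. The formula $[\varphi]\psi$ holds at $w$ if either $\varphi$ fails at $w$, or $\psi$ holds at $w$ in the restriction of $\M$ to the states satisfying $\varphi$. Two formulas are \emph{equivalent} if they agree at all states of all models.

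The following \emph{reduction axioms} are valid:
\[
\begin{array}{ll}
\text{(R1)}\ [\varphi]p\leftrightarrow(\varphi\to p) &
\text{(R4)}\ [\varphi](\psi\to\chi)\leftrightarrow([\varphi]\psi\to[\varphi]\chi)\\
\text{(R2)}\ [\varphi]\neg\psi\leftrightarrow(\varphi\to\neg[\varphi]\psi) &
\text{(R5)}\ [\varphi]K_a\psi\leftrightarrow(\varphi\to K_a[\varphi]\psi)\\
\text{(R3)}\ [\varphi](\psi\land\chi)\leftrightarrow([\varphi]\psi\land[\varphi]\chi)\quad &
\text{(R6)}\ [\varphi][\psi]\chi\leftrightarrow[\varphi\land[\varphi]\psi]\chi
\end{array}
\]
The translation $t$ fixes variables and commutes with $\neg$, $\land$, $\to$ and $K_a$. For each instance $\lambda\leftrightarrow\rho$ of (R1)--(R6), it sets $t(\lambda)=t(\rho)$. Then $t(\varphi)$ is an $\EL$-formula equivalent to $\varphi$ \cite{DEL,WDC}.

\subsection{Labelled sequent calculi}

A \emph{sequent} $\Gamma\Imp\Delta$ is a pair of finite multisets of labelled formulas $x:\varphi$ and relational atoms $x\sim_ay$. Derivations are finite trees.

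\begin{defn}[\cite{WDC}]
The calculus $\GP$ consists of the following.
\begin{enumerate}
\item The initial sequents $x:p,\Gamma\Imp\Delta,x:p$ and $x\sim_ay,\Gamma\Imp\Delta,x\sim_ay$.
\item The usual context-sharing left and right rules for $\neg$, $\land$ and $\to$, applied at one label.
\item The modal rules, where $y$ is fresh for the conclusion of $(\Imp K_a)$:
\[
(K_a\!\Imp)\ \frac{y:\varphi,x:K_a\varphi,x\sim_ay,\Gamma\Imp\Delta}{x:K_a\varphi,x\sim_ay,\Gamma\Imp\Delta}
\qquad
(\Imp\!K_a)\ \frac{x\sim_ay,\Gamma\Imp\Delta,y:\varphi}{\Gamma\Imp\Delta,x:K_a\varphi}
\]
\item Relational rules which, read upwards, add to the antecedent an atom that follows from its atoms by reflexivity, symmetry or transitivity.
\item A left and a right \emph{reduction rule} with principal formula $x:\lambda$, for each instance $\lambda\leftrightarrow\rho$ of a reduction axiom. For (R1)--(R5), the premises are those of the corresponding propositional rule for $x:\rho$. For (R6), the only premise has $x:\rho$ in place of $x:\lambda$.
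\end{enumerate}
\end{defn}

To compare $\GP$ with every other choice of reduction rules, we allow all choices at once.

\begin{defn}
Let $l\ge0$, and let $\Pi_j,\Lambda_j$ be finite multisets of formulas labelled by $x$. A rule
\[
\frac{\{\Pi_j,\Gamma\Imp\Delta,\Lambda_j\}_{1\le j\le l}}{x:\varphi,\Gamma\Imp\Delta}
\qquad\text{respectively}\qquad
\frac{\{\Pi_j,\Gamma\Imp\Delta,\Lambda_j\}_{1\le j\le l}}{\Gamma\Imp\Delta,x:\varphi}
\]
is \emph{local} if the following holds. At every state of every model where $\varphi$ is true (respectively, false), there is a $j$ such that all formulas of $\Pi_j$ are true and all formulas of $\Lambda_j$ are false. The calculus $G^+$ extends $\GP$ by all local rules and by
\[
(Cut)\ \frac{\Gamma\Imp\Delta,x:\varphi\qquad x:\varphi,\Gamma'\Imp\Delta'}{\Gamma,\Gamma'\Imp\Delta,\Delta'}.
\]
\end{defn}

The propositional rules and the reduction rules are local, as are weakening and contraction of labelled formulas. So is the rule that replaces a formula, in one step, by any equivalent formula.

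\subsection{Size}

The \emph{size} $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$. Each variable, connective and operator is one node, and $|[\varphi]\psi|=|\varphi|+|\psi|+1$. Announcements are counted by occurrences, including those nested inside other announcements. We write $\kappa(\varphi)$ for the number of occurrences of knowledge operators.

\begin{defn}
$S(n,k)$ is the least $s$ such that every $\PAL$-formula of size at most $n$ with at most $k$ announcements has an equivalent $\EL$-formula of size at most $s$.
\end{defn}

\section{Upper bounds}

We bound the translation and the derivations by a single weight.\footnote{It adapts the complexity measure of \cite[Definition 7.21]{DEL}, with sums in place of maxima.}

\begin{defn}
The \emph{weight} $\wt\varphi$ is defined by
\begin{align*}
\wt p&=1, & \wt{\varphi\land\psi}=\wt{\varphi\to\psi}&=\wt\varphi+\wt\psi+1,\\
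\wt{\neg\varphi}=\wt{K_a\varphi}&=\wt\varphi+1, & \wt{[\varphi]\psi}&=(\wt\varphi+2)\cdot\wt\psi .
\end{align*}
\end{defn}

\begin{lem}\label{lem:weight}
For every $\varphi$ we have $|t(\varphi)|\le\wt\varphi$, and every sequent $x:\varphi,\Gamma\Imp\Delta,x:\varphi$ has a derivation in $\GP$ with at most $2\wt\varphi$ sequents. If $\varphi$ is an $\EL$-formula, this derivation has $\kappa(\varphi)$ applications of the rules $(\Imp K_a)$.
\end{lem}

\begin{proof}
Let $f,g,h$ be the weights of the formulas $\varphi,\psi,\chi$ in a reduction axiom $\lambda\leftrightarrow\rho$. Then:
\[
\begin{array}{l|l|l}
 &\ \wt\lambda &\ \wt\rho\\\hline
\text{(R1)} &\ f+2 &\ f+2\\
\text{(R2), (R5)}\ &\ (f+2)(g+1) &\ (f+2)g+f+2\\
\text{(R3), (R4)} &\ (f+2)(g+h+1)\ &\ (f+2)(g+h)+1\\
\text{(R6)} &\ (f+2)(g+2)h &\ ((f+2)g+f+3)h
\end{array}
\]
So $\wt\rho\le\wt\lambda$, and the inequality is strict for (R6).

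We now use induction on the weight. For a variable, the sequent is initial. Suppose the main symbol is $\neg$, $\land$, $\to$ or $K_a$. Then $t$ keeps this symbol, and its two rules reduce the sequent to one identity sequent for each immediate subformula. This costs one symbol and two sequents, while the symbol contributes one to the weight. The rule $(\Imp K_a)$ is used here exactly when the symbol is $K_a$.

If the formula is the left side $\lambda$ of one of (R1)--(R5), the same argument applies to the two immediate subformulas of $\rho$, and $\wt\rho\le\wt\lambda$. For (R6) we have $t(\lambda)=t(\rho)$, and two inferences lead to the identity sequent for $\rho$. Since $\wt\rho<\wt\lambda$, the induction hypothesis gives both bounds.
\qed\end{proof}

\begin{thm}\label{thm:upper}
If $|\varphi|\le n$ and $\varphi$ has at most $k$ announcements, then
\[
\wt\varphi\le\Bigl(1+\frac{n-1}{k+1}\Bigr)^{k+1}\le e^{\,n-1}.
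\]
\end{thm}

\begin{proof}
The middle expression is nondecreasing in $n$ and in $k$, so we may assume that $|\varphi|=n$ and that there are exactly $k$ announcements. Sort the other $n-k$ symbols by their innermost enclosing square brackets. Let $n_i$ be the number belonging to the $i$th announcement, and $n_0$ the number outside all square brackets.

Put $P(\varphi)=\prod_{i\ge1}(n_i+2)$. We claim that $\wt\varphi\le n_0(\varphi)P(\varphi)$. This follows by induction on $\varphi$, using $P\ge1$. The only case that is not immediate is
\[
\wt{[\alpha]\psi}\le\bigl(n_0(\alpha)P(\alpha)+2\bigr)\,n_0(\psi)P(\psi)\le n_0(\psi)\cdot\bigl(n_0(\alpha)+2\bigr)P(\alpha)P(\psi).
\]
The $k+1$ factors of $n_0\prod_{i\ge1}(n_i+2)$ add up to $n+k$. The inequality of arithmetic and geometric means gives the first bound, and $1+x\le e^x$ gives the second.
\qed\end{proof}

\section{A lower bound for one agent}

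We write $K$ for the knowledge operator of one fixed agent. The formulas of this section follow a path through a tree. Each announcement reads an $m$-bit pointer and discards the branches that the pointer does not select.

\subsection{The formulas and their models}

Fix $m\ge4$ and $k\ge0$. For $1\le j\le m$, take variables $p_{i,j}$ ($1\le i\le k$) and $q_{i,j}$ ($0\le i\le k$). Define
\[
\alpha_i=\bigwedge_{j=1}^m(p_{i,j}\leftrightarrow Kq_{i-1,j}),
\qquad
\varphi_{m,k}=K[\alpha_1]\cdots[\alpha_k]\bigwedge_{j=1}^m\neg Kq_{k,j}.
\]
This formula has $k$ announcements and size $10mk+4m$.

Let $\Sigma=\{0,1\}^m$. For a word $u$ over $\Sigma$, we write $u_i$ for its $i$th letter and $u_{i,j}$ for the $j$th bit of that letter. Let $U$ consist of a state $*$ and all pairs $(u,j)$, where $u$ is a word of length at most $k$ and $1\le j\le m$. We fix one valuation on $U$:
\begin{itemize}
\item $p_{i,j}$ is true exactly at the pairs $(u,j')$ with $|u|\ge i$ and $u_{i,j}=1$;
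\item $q_{i,j}$ is false exactly at the pairs $(u,j)$ with $|u|=i$;
\item all other variables are false everywhere.
\end{itemize}
For $z\in\Sigma^{k+1}$, the model $\M_z$ has this valuation, the universal relation for every agent, and the set of states
\[
W_z=U\setminus\{(z_1\cdots z_i,j)\mid 0\le i\le k,\ z_{i+1,j}=1\}.
\]
So each letter of $z$ is recorded by the states missing at the preceding prefix. Let $\mathbf0\in\Sigma$ be the zero vector, and let $\mathbf e_j$ be the $j$th unit vector.

\begin{lem}\label{lem:pointer}
For $u\in\Sigma^k$, the formula $\varphi_{m,k}$ is true in $\M_{u\mathbf0}$ and false in each $\M_{u\mathbf e_j}$.
\end{lem}

\begin{proof}
Let $z$ be one of these words. We show by induction on $i\le k$ that a state $(v,j)\in W_z$ with $|v|\ge i$ survives the first $i$ announcements iff $v$ extends $z_1\cdots z_i$. This is trivial for $i=0$. Assume it for $i-1$. The only surviving state that can falsify $q_{i-1,j}$ is then $(z_1\cdots z_{i-1},j)$. Hence $Kq_{i-1,j}$ holds at this stage iff $z_{i,j}=1$. So $\alpha_i$ holds at a surviving state $(v,j')$ with $|v|\ge i$ iff $v_i=z_i$, as required.

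At least $m-1$ of the states $(u,j)$ belong to $W_z$, so some state survives all announcements. In the final model, $\bigwedge_j\neg Kq_{k,j}$ holds iff all $m$ of them belong to $W_z$, that is, iff $z_{k+1}=\mathbf0$.
\qed\end{proof}

For a word $u$ of length at most $k$, the \emph{block} $[u]$ is the set of all $z\in\Sigma^{k+1}$ extending $u$. A function of $z$ \emph{varies on} $[u]$ if it is not constant there. We regard each set $Q\subseteq U$ as a function of $z$, by putting $Q(z)=1$ if $Q\cap W_z=\emptyset$ and $Q(z)=0$ otherwise.

\begin{lem}\label{lem:oneblock}
For each $Q\subseteq U$ and $l\le k$, there is at most one $u\in\Sigma^l$ such that $Q$ varies on $[u]$.
\end{lem}

\begin{proof}
Suppose $Q$ varies on $[u]$, and choose $z\in[u]$ with $Q(z)=1$. Every element of $Q$ has the form $(z_1\cdots z_i,j)$ with $z_{i+1,j}=1$. If $i<l$ for all of them, they are missing from $W_{z'}$ for every $z'\in[u]$, and $Q$ is constant on $[u]$. Hence $Q$ contains a pair $(v,j)$ where $v$ extends $u$. This pair belongs to $W_{z'}$ whenever $z'\notin[u]$. So $Q$ is constantly $0$ outside $[u]$.
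\qed\end{proof}

\subsection{Counting knowledge operators}

Fix an $\EL$-formula $\chi$ equivalent to $\varphi_{m,k}$. A \emph{node} is an occurrence in $\chi$ of a subformula $K_a\theta$, for any agent $a$. Its \emph{children} are the maximal nodes inside $\theta$. The nodes form a forest with $\kappa(\chi)$ elements.

In $\M_z$, a node $g$ has the same truth value $g(z)$ at all states. Let $c_g(z)$ be the tuple of the truth values of its children. For $g=K_a\theta$ and a tuple $c$ of truth values, let $Q_{g,c}$ be the set of states in $U$ at which $\theta$ is false when the children of $g$ are given the values $c$. Then
\begin{equation}\label{eq:query}
g(z)=Q_{g,c_g(z)}(z).
\end{equation}

\begin{defn}
$E(u)$ is the set of nodes $g$ for which there is a $z\in[u]$ such that the fixed set $Q_{g,c_g(z)}$ varies on $[u]$.
\end{defn}

Clearly $E(u\sigma)\subseteq E(u)$ for $|u|<k$ and $\sigma\in\Sigma$. We show that this set shrinks by a factor of $m/2$ along a suitable path, and that it still has $m$ elements at the end.

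\begin{lem}\label{lem:shrink}
If $|u|<k$, then $|E(u\sigma)|\le\frac2m|E(u)|$ for some $\sigma\in\Sigma$.
\end{lem}

\begin{proof}
Let $s_g$ be the number of children of $g$ that vary on $[u]$, and put $d_g=\max(s_g-1,0)$. We first show that
\begin{equation}\label{eq:forest}
\sum_g d_g\le|E(u)|.
\end{equation}
Let $T$ be the forest consisting of the nodes in $E(u)$ and their ancestors. A node that varies on $[u]$ while none of its children does belongs to $E(u)$, by (\ref{eq:query}). Hence every node that varies on $[u]$ belongs to $T$. So a node $g$ with $s_g\ge1$ lies in $T$ and has at least $s_g$ children in $T$. In a finite forest, the sum over inner nodes of the number of children minus one is at most the number of leaves. All leaves of $T$ lie in $E(u)$, and (\ref{eq:forest}) follows.

For $g\in E(u)$, let $n_g$ be the number of $\sigma\in\Sigma$ with $g\in E(u\sigma)$. The tuple $c_g$ takes at most $2^{s_g}$ values on $[u]$. By Lemma \ref{lem:oneblock}, each value accounts for at most one $\sigma$. Therefore
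\[
n_g\le\min(2^{s_g},2^m)\le2+\frac{2^m}{m-1}\,d_g .
\]
The second inequality is clear for $s_g\le1$ and for $s_g\ge m$. In between, it holds because $2^s/(s-1)$ is nondecreasing on the integers $s\ge2$. Summing over $g$ and using (\ref{eq:forest}), we obtain
\[
\sum_{\sigma\in\Sigma}|E(u\sigma)|=\sum_{g\in E(u)}n_g\le\Bigl(2+\frac{2^m}{m-1}\Bigr)|E(u)|\le2^m\cdot\frac2m|E(u)|.
\]
The last step amounts to $2m(m-1)\le(m-2)2^m$, which holds for $m\ge4$. Since $|\Sigma|=2^m$, the lemma follows by averaging.
\qed\end{proof}

\begin{lem}\label{lem:end}
If $|u|=k$, then $|E(u)|\ge m$.
\end{lem}

\begin{proof}
Fix $j$. By Lemma \ref{lem:pointer}, $\chi$ has different values at $*$ in $\M_{u\mathbf0}$ and in $\M_{u\mathbf e_j}$. So some node has different values in these two models. Choose such a node $g_j$ none of whose children has this property, and put $Q=Q_{g_j,c}$ with $c=c_{g_j}(u\mathbf0)$. By (\ref{eq:query}), $Q(u\mathbf0)\ne Q(u\mathbf e_j)$. Hence $g_j\in E(u)$.

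Since $W_{u\mathbf e_j}=W_{u\mathbf0}\setminus\{(u,j)\}$, we must have $Q\cap W_{u\mathbf0}=\{(u,j)\}$. The set $Q$ depends only on $g_j$ and $u$, so $g_j$ determines $j$. The nodes $g_1,\dots,g_m$ are therefore distinct.
\qed\end{proof}

\begin{thm}\label{thm:one}
Let $m\ge4$ and $k\ge0$. Every $\EL$-formula $\chi$ equivalent to $\varphi_{m,k}$ satisfies $\kappa(\chi)\ge m\,(m/2)^k$. This remains true if $\chi$ may use arbitrary Boolean connectives.
\end{thm}

\begin{proof}
Starting from the empty word, apply Lemma \ref{lem:shrink} $k$ times. We obtain $u\in\Sigma^k$ with $|E(u)|\le(2/m)^k\kappa(\chi)$. Now apply Lemma \ref{lem:end}. No step of the argument depends on which Boolean connectives occur in $\chi$.
\qed\end{proof}

\begin{rem}\label{rem:dag}
It matters that formulas are trees. Let $\rho_0$ be a fixed tautology, and put
\[
\rho_i=\rho_{i-1}\land\bigwedge_j\bigl(p_{i,j}\leftrightarrow K(\rho_{i-1}\to q_{i-1,j})\bigr).
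\]
Then $\rho_i$ defines the states that survive $i$ announcements. So $\varphi_{m,k}$ is equivalent to $K(\rho_k\to\bigwedge_j\neg K(\rho_k\to q_{k,j}))$, which has $O(m(k+1))$ distinct subformulas. Taking $m=4$ shows that modal circuits are exponentially more succinct than modal formulas in single-agent $\mathsf{S5}$.
\end{rem}

\section{A lower bound for two agents and one variable}

In this section $a$ and $b$ are distinct agents and $p$ is a variable. We prove a lower bound on derivations in $G^+$ and deduce the bound on formulas from it.

\subsection{The formulas and their model}

Fix $r\ge1$ and $k\ge0$, and put $H=r(k+1)$. Define
\begin{align*}
\theta_0&=\neg K_a\neg K_bp, &
\theta_{j+1}&=\neg K_a\bigl(p\to(\neg K_b(\neg p\to\theta_j)\to K_b(\theta_j\to p))\bigr),\\
\psi_0&=\theta_r, &
\psi_{j+1}&=K_a[K_bp\to\psi_j]\theta_r .
\end{align*}
The formula $\theta_{j+1}$ says that the current $a$-class contains a $p$-state whose $b$-class contains both a $\neg p$-state satisfying $\theta_j$ and a $\neg p$-state falsifying it. We have $|\theta_0|=5$ and $|\theta_{j+1}|=2|\theta_j|+13$, so $|\theta_r|=18\cdot2^r-13$. The formula $\psi_k$ has $k$ announcements, and
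\[
|\psi_k|=(k+1)|\theta_r|+5k\le18\cdot2^r(k+1).
\]

The model is built from a bipartite graph. Its vertices are arranged in \emph{layers}:
\[
\begin{array}{ll}
A_i=\{A_i^0,A_i^1\}\quad(0\le i\le H),\qquad & B_i=\{B_i^0,B_i^1,B_i^*\}\quad(1\le i\le H),\\[2pt]
F_i=\{F_i^0,F_i^1\}\quad(1\le i\le H), & F_0=\{F_0^1\}.
\end{array}
\]
Its edges are the following, where $\varepsilon$ and $\varepsilon'$ range over $\{0,1\}$:
\begin{enumerate}
\item the \emph{flags} $A_i^\varepsilon F_i^\varepsilon$, whenever $F_i^\varepsilon$ exists;
\item $A_i^\varepsilon B_i^{\varepsilon'}$ and $A_i^1B_i^*$, for $1\le i\le H$;
\item $B_i^\varepsilon A_{i-1}^\varepsilon$ and $B_i^*A_{i-1}^\varepsilon$, for $1\le i\le H$.
\end{enumerate}
The \emph{$a$-end} of an edge is its endpoint in a layer $A_i$, and its \emph{$b$-end} is the other endpoint.

The states of the model $\M$ are the edges. For $c\in\{a,b\}$, two edges are $\sim_c$-related iff they have the same $c$-end. The variable $p$ is true on the edges of kinds 1 and 2 and false on those of kind 3. Any other variable is false everywhere. Any other agent has the relation $\sim_a$ and is treated as $a$ below.

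A formula \emph{marks level $i$} in a submodel of $\M$ if it is true there on all edges at $A_i^1$ and false on all edges at $A_i^0$.

\begin{lem}\label{lem:marks}
The formula $\psi_k$ marks level $H$ in $\M$.
\end{lem}

\begin{proof}
Let $\mathcal N$ result from $\M$ by deleting some flags. Every vertex in a layer $B_i$ has an edge of kind 3, so $K_bp$ holds in $\mathcal N$ exactly on the flags. Hence $\theta_0$ says that the current $a$-end has a flag.

Suppose $\theta_j$ marks level $i<H$ in $\mathcal N$. Among the vertices in $B_{i+1}$ and $F_{i+1}$, only $B_{i+1}^*$ has $\neg p$-edges with both values of $\theta_j$. It is adjacent to $A_{i+1}^1$ and not to $A_{i+1}^0$. So $\theta_{j+1}$ marks level $i+1$. Consequently, if $i+r\le H$, and if in $\mathcal N$ the vertex $A_i^1$ has a flag while $A_i^0$ has none, then $\theta_r$ marks level $i+r$ in $\mathcal N$.

We show by induction on $j\le k$ that $\psi_j$ marks level $r(j+1)$ in $\M$. For $j=0$, take $\mathcal N=\M$ and $i=0$. Now suppose $j<k$ and $\psi_j$ marks level $i=r(j+1)$. Announcing $K_bp\to\psi_j$ deletes only flags. It deletes the flag at $A_i^0$ and keeps the flag at $A_i^1$. So $\theta_r$ marks level $i+r$ in the restricted model. Both vertices of $A_{i+r}$ keep their edges of kind 2, and therefore $\psi_{j+1}$ marks level $i+r$ in $\M$.
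\qed\end{proof}

\subsection{A game}

A \emph{position} is a pair $(w_L,w_R)$ of edges that join the same two layers. The \emph{starting position} is $(A_H^1B_H^0,\ A_H^0B_H^0)$. By Lemma \ref{lem:marks}, $\psi_k$ is true at its first edge and false at its second.

A \emph{move} is a triple $(s,c,\chi)$ consisting of a side $s\in\{L,R\}$, an agent $c\in\{a,b\}$ and a $\PAL$-formula $\chi$. Fix an ordering of the vertices. Each $\beta\in\{0,1\}^H$ gives a strategy for a player called Duplicator, as follows.

\begin{defn}
Let $X$ be the $c$-end of $w_s$, and let $X'$ be the $c$-end of the other edge. The move $(s,c,\chi)$ replaces $w_s$ by $XZ$, where $Z$ is the first neighbour of $X$ such that $\chi$ is false at $XZ$ in $\M$. If there is no such $Z$, the move is \emph{void}. Otherwise Duplicator replaces the other edge by $X'Z'$, using the first clause that applies:
\begin{enumerate}
\item[(a)] if $Z$ is adjacent to $X'$, then $Z'=Z$;
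\item[(b)] if $Z=B_i^*$, then $Z'=B_i^{\beta_i}$;
\item[(c)] if $X'$ has a neighbour in the layer of $Z$, then $Z'$ is the first one.
\end{enumerate}
If no clause applies, Duplicator is \emph{stuck}. A sequence of moves \emph{refutes} $\beta$ if, when it is played from the starting position, no move is void and Duplicator is first stuck at the last move.
\end{defn}

Clause (b) is reached only when $X=A_i^1$ and $X'=A_i^0$, so it does produce an edge. The following facts are read off from the definition and the list of edges.
\begin{enumerate}
\item[(G1)] A move with agent $c$ leaves both $c$-ends unchanged. Its outcome depends on the position only through these two $c$-ends.
\item[(G2)] If the two $c$-ends coincide, a non-void move with agent $c$ makes the two edges equal. They then stay equal, and Duplicator is never stuck.
\item[(G3)] The two edges of a position satisfy the same variables.
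\item[(G4)] The bit $\beta_i$ is used only in moves from layer $A_i$ to layer $B_i$. Duplicator can be stuck only in a move from $A_0$ to $F_0$.
\end{enumerate}

\begin{lem}\label{lem:unique}
A sequence of moves refutes at most one $\beta$.
\end{lem}

\begin{proof}
Suppose that some sequence refutes both $\beta$ and $\beta'\ne\beta$, and take a shortest one. Consecutive moves have different agents, since otherwise the first of the two could be deleted by (G1). The first move has agent $a$, by (G2). Thus, in each of the two plays, every later move starts from the vertices $Z,Z'$ reached by the preceding move. These vertices are distinct, again by (G2). By (G4), the layers from which the moves start form a walk from $A_H$ to $A_0$.

Let $i$ be the largest index with $\beta_i\ne\beta'_i$. Under adjacency the layers form a tree, in which the link between $A_i$ and $B_i$ separates $A_H$ from all $A_j$ with $j<i$. So the play against $\beta$ has a first move from $A_i$ to $B_i$. Before this move it uses only bits $\beta_j$ with $j>i$, so the two plays agree up to this point.

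Let $s$ be the side of this move. The vertices $B_i^0$ and $B_i^1$ are adjacent to both vertices of $A_i$. Since the move reaches distinct vertices, it takes side $s$ from $A_i^1$ to $B_i^*$. The other side goes from $A_i^0$ to $B_i^{\beta_i}$ in one play and to $B_i^{\beta'_i}$ in the other. There is a next move. It has agent $b$, so by (G4) it is not the last. We distinguish two cases.

\emph{The next move is on side $s$.} It leads from $B_i^*$ to the same vertex $Z$ in both plays. Each neighbour of $B_i^*$ is adjacent to $B_i^0$ or to $B_i^1$, and $\{\beta_i,\beta_i'\}=\{0,1\}$. So clause (a) applies in one of the plays, and the vertices reached are equal. This is a contradiction.

\emph{The next move is on the other side.} In each play it must reach a vertex that is not adjacent to $B_i^*$, since otherwise clause (a) applies. The only such neighbour of $B_i^0$ or $B_i^1$ is $A_i^0$. Duplicator then takes side $s$ to $A_i^1$, the only neighbour of $B_i^*$ in $A_i$. In both plays, the $a$-ends are now what they were two moves earlier. The following move has agent $a$, so by (G1) these two moves can be deleted. This contradicts minimality.
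\qed\end{proof}

\subsection{Counting modal inferences}

\begin{thm}\label{thm:two}
Let $r\ge1$ and $k\ge0$, and let $\psi_k$ be as above. Every derivation of $x:\psi_k\Imp x:\psi_k$ in $G^+$ contains at least $2^{r(k+1)}$ applications of the rules $(\Imp K_c)$.
\end{thm}

\begin{proof}
Fix a derivation. Working upwards from the root, we annotate it in two ways, neither of which depends on $\beta$.

First, every occurrence of a labelled formula gets a colour. At the root, the left occurrence has colour $L$ and the right one has colour $R$. Context formulas keep their colours. Formulas introduced into a premise by a local or modal rule get the colour of the principal formula. Cut formulas get colour $L$.

Second, some labels in each sequent get a \emph{history}, which is a sequence of moves. At the root, $x$ has the empty history. A label of a premise that also occurs in the conclusion keeps its history, if it has one. Consider an application of $(\Imp K_c)$ with principal formula $z:K_c\chi$ of colour $s$ and fresh label $y$. If $z$ has a history, then $y$ gets that history followed by $(s,c,\chi)$. No other label has a history.

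Now fix $\beta$. We follow a branch upwards and assign a position $(f_L(z),f_R(z))$ to each label $z$ of the current sequent, subject to these conditions:
\begin{enumerate}
\item[(i)] The position of $z$ is the result of playing its history against $\beta$ from the starting position. If $z$ has no history, its two edges are equal.
\item[(ii)] Every relational atom in the antecedent holds in $\M$ under both $f_L$ and $f_R$.
\item[(iii)] A formula $z:\chi$ of colour $s$ is true at $f_s(z)$ if it is in the antecedent, and false there if it is in the succedent.
\end{enumerate}
At the root these conditions hold by Lemma \ref{lem:marks}. A new label introduced by reflexivity or by cut is given any pair of equal edges.

The relational rules and $(K_c\Imp)$ preserve the conditions. At a local rule whose principal formula has label $z$ and colour $s$, locality at the state $f_s(z)$ provides a premise that satisfies them. At a cut, we choose the premise according to the truth value of the cut formula under $f_L$.

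At an application of $(\Imp K_c)$ as above, we play $(s,c,\chi)$ from the position of $z$. By (iii), the move is not void. If Duplicator is stuck, we stop. Otherwise we assign the resulting position to $y$. Then (i) is preserved, using (G2) if $z$ has no history. Condition (ii) is preserved by (G1), and (iii) by the choice of $Z$.

The branch cannot reach a leaf. A local rule without premises is excluded by (iii). An initial sequent with the same labelled variable on both sides is excluded by (iii) and (G3). Initial sequents of the other kind do not occur, because no rule, read upwards, puts a relational atom into the succedent.

Hence we stop at some application of $(\Imp K_c)$. By (i) and (G2), its fresh label has a history, and this history refutes $\beta$. By Lemma \ref{lem:unique}, different $\beta$ stop at different applications. There are $2^H$ choices of $\beta$.
\qed\end{proof}

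\begin{cor}\label{cor:two}
Every $\EL$-formula $\chi$ equivalent to $\psi_k$ has $\kappa(\chi)\ge2^{r(k+1)}$.
\end{cor}

\begin{proof}
Two local rules reduce $x:\psi_k\Imp x:\psi_k$ to $x:\chi\Imp x:\chi$. By Lemma \ref{lem:weight}, the latter has a derivation with $\kappa(\chi)$ applications of the rules $(\Imp K_c)$.
\qed\end{proof}

\section{Optimality of the reduction method}

\begin{thm}\label{thm:main}
Suppose that there are at least two agents, or that there is one agent and $\mathsf{Prop}$ is infinite. Then, for $0\le k<n$,
\[
\Bigl(\frac{n}{40(k+1)}\Bigr)^{k+1}\le S(n,k)\le\Bigl(\frac{2n}{k+1}\Bigr)^{k+1},
\]
and the translation $t$ meets the upper bound.
\end{thm}

\begin{proof}
The upper bound follows from Lemma \ref{lem:weight} and Theorem \ref{thm:upper}, since $n+k\le2n$. The lower bound is trivial if $n<40(k+1)$, so assume $n\ge40(k+1)$.

For one agent, let $m=\lfloor n/(10(k+1))\rfloor\ge4$. Then $|\varphi_{m,k}|\le n$ and $m/2\ge n/(40(k+1))$, so Theorem \ref{thm:one} applies.

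For at least two agents, let $r$ be the largest integer with $18\cdot2^r(k+1)\le n$. Then $r\ge1$, $|\psi_k|\le n$ and $2^r>n/(36(k+1))$, so Corollary \ref{cor:two} applies.
\qed\end{proof}

\begin{cor}
Under the assumption of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item For fixed $k$, we have $S(n,k)=\Theta(n^{k+1})$.
\item With no restriction on the number of announcements, the worst-case size of a shortest equivalent $\EL$-formula is $2^{\Theta(n)}$.
\item For fixed $l<k$, there are formulas of size at most $n$ with at most $k$ announcements whose equivalents with at most $l$ announcements all have size $\Omega(n^{(k+1)/(l+1)})$.
\end{enumerate}
\end{cor}

\begin{proof}
Item 1 is immediate. For item 2, take $k+1=\lfloor n/80\rfloor$ in the lower bound, and use Theorem \ref{thm:upper} for the upper bound. For item 3, a formula of size $N$ with at most $l$ announcements has a translation of size at most $N^{l+1}$, by Lemma \ref{lem:weight} and Theorem \ref{thm:upper}. Now apply item 1.
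\qed\end{proof}

\begin{rem}
The assumption of Theorem \ref{thm:main} cannot be weakened. Without agents, $[\varphi]\psi$ is equivalent to $\varphi\to\psi$. With one agent, the truth of a formula depends only on the valuation of the current state and on the set of valuations in its class. If $\mathsf{Prop}$ is finite, there are then only finitely many formulas up to equivalence, and $S(n,k)$ is bounded.
\end{rem}

\begin{thm}\label{thm:deriv}
Suppose that there are at least two agents and $n\ge40(k+1)$. For every $\varphi$ of size at most $n$ with at most $k$ announcements, the sequent $x:\varphi\Imp x:\varphi$ has a derivation in $\GP$ with at most $2\,(2n/(k+1))^{k+1}$ sequents. For some such $\varphi$ in one variable, every derivation of this sequent in $G^+$ has at least $(n/(40(k+1)))^{k+1}$ applications of the rules $(\Imp K_c)$.
\end{thm}

\begin{proof}
The first claim follows from Lemma \ref{lem:weight} and Theorem \ref{thm:upper}. For the second, apply Theorem \ref{thm:two} with $r$ chosen as in the proof of Theorem \ref{thm:main}.
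\qed\end{proof}

\section{Conclusion, comparison and future research}

We have determined, up to a factor $2^{O(k+1)}$, the worst-case cost of eliminating $k$ announcements over $\mathsf{S5}$. The translation used in \cite{WDC} already achieves this cost. With at least two agents, the reduction rules of \cite{WDC} are optimal in the same sense for deriving identity sequents, among all local rules and even in the presence of cut.

The closest earlier results are those of Lutz \cite{Lutz} and of French et al.\ \cite{FHIK11,FHIK13}, described in the introduction. Van Ditmarsch, Fan, van der Hoek and Iliev \cite{DFHI} obtain an exponential gap with one modality and one variable, which is possible because their relation need not be an equivalence. They also show that the contingency operator gives exponential succinctness. Our formulas $\theta_j$ are iterated contingency statements, and we owe the use of such statements to their work. Berkholz, Kuske and Schwarz \cite{BKS} show that in single-agent $\mathsf{S5}$ the choice of Boolean connectives affects size only polynomially. Theorem \ref{thm:one} shows that announcements behave differently. Pfau \cite{Pfau} separates modal circuits from formulas on reflexive transitive and on reflexive symmetric models. Remark \ref{rem:dag} gives this separation for a single equivalence relation.

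Our proofs borrow some further ideas. Reading a single-agent formula as a tree of queries is in the spirit of Gottlob \cite{Gottlob}, and following pointers is a classical source of lower bounds in communication complexity \cite{PS}. The game of Section 5 is related to the formula-size games of Adler and Immerman \cite{AI}. The two colours come from Maehara's method for interpolation (see \cite{TS}).

Theorem \ref{thm:deriv} depends on the initial sequents being atomic and on derivations being trees. It also does not cover calculi that record announcements in the structure of sequents, such as those of \cite{NST,LP}. It would be interesting to know whether a bound of the same form holds for them. We also leave open whether Theorem \ref{thm:deriv} holds for one agent, and what the exact base of the exponential $2^{\Theta(n)}$ is.

\end{document}
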